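# Axial Markov approximations of Matérn fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian Markov random fields on $\mathbb R^d$, $d\ge2$, whose precision operator is one differential operator of order $2K$, applied along each coordinate axis and summed. Their finite difference versions have a cross-shaped stencil of $2dK+1$ points. We show that an isotropic covariance is a limit of such axial covariances exactly when it is a mixture of squared exponentials. Hence every Matérn field is a limit, and no band-limited Matérn field is. For Matérn smoothness $\nu$, we determine the least maximal covariance error up to logarithmic factors. It is $K^{-2\nu-1/2}$ on a ball of lags and $K^{-2\nu/(4\nu+1)}$ on the whole space, in every dimension $d\ge 2$.

## 1. Introduction

Let $d\ge2$, $\nu>0$ and $\alpha=\nu+d/2$. The Matérn field is the stationary solution of $(1-\Delta)^{\alpha/2}X=W$, where $W$ is white noise. Up to a constant factor, its covariance is

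$$C(x)=\int_{\mathbb R^d}e^{ix\cdot\xi}f(\xi)\,d\xi,\qquad f(\xi)=(1+|\xi|^2)^{-\alpha}.\tag{1}$$

Other variances and correlation lengths follow by scaling. For integer $\alpha$ the field is Markov, and discretisation gives a sparse precision matrix, see Lindgren et al. 2011 [9]. For other $\alpha$, the same paper fits a polynomial of fixed degree to $1/f$. Roininen et al. 2014 [12] use Taylor polynomials of increasing degree, and prove convergence to the *band-limited* Matérn covariance, in which (1) is integrated over $|\xi|\le1$ only.

Our question comes from the lattice formulas in Sections 2 and 5 of [12]. There the $k$th power of the negative discrete Laplacian is given the symbol

$$h^{-2k}\sum_{p=1}^d(2-2\cos\xi_p)^k\qquad\text{in place of}\qquad h^{-2k}\Big(\sum_{p=1}^d(2-2\cos\xi_p)\Big)^k.\tag{2}$$

For $d\ge2$ this appears to be a slip, since the first expression does not have the isotropic limit stated there. However, it defines a much sparser model. With powers up to $K$, a site has $2dK$ neighbours, all on the coordinate axes through it, whereas the second expression gives a number of order $K^d$. We call such fields *axial*. Can axial fields with better coefficients converge to an isotropic Matérn field, and if so, how fast?

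The reciprocal of an axial spectral density has no mixed terms, which suggests a negative answer. Indeed, we shall see that these densities stay at a positive $L^1$ distance from $f$. The covariances can nevertheless converge. We find all isotropic limits (Theorem 3.2). We also show that the least error $E_K(R)$ over lags $|x|\le R$ satisfies

$$E_K(R)=K^{-2\nu-\frac12}(\log K)^{O(1)}\quad(R<\infty),\qquad E_K(\infty)=K^{-\frac{2\nu}{4\nu+1}}(\log K)^{O(1)}$$

(Theorems 4.3, 5.3 and 5.6). Neither exponent depends on $d$, and integer $\alpha$ is no exception.

Rue and Tjelmeland 2002 [13] fitted Markov fields with square neighbourhoods to isotropic covariances numerically. The rational approximations of Bolin and Kirchner 2020 [2] and Bolin et al. [3, 4] converge root-exponentially, but they are filtered Markov fields or sums of Markov fields, built from the full Laplacian. The precision matrix of an axial field is a Kronecker sum. Kalaitzis et al. 2013 [7] and Greenewald et al. 2019 [6] study the estimation of such matrices. We know of no earlier description of their isotropic limits, and of no convergence rate or lower bound for this approximation problem.

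In Section 2 we define the axial covariances. Section 3 contains the basic construction and the description of the limits. We prove the upper bounds in Section 4 and the lower bounds in Section 5.

## 2. Axial covariances

Write $\hat\mu(x)=\int e^{ix\cdot\xi}\mu(d\xi)$. Let $\mathcal Q_K$ be the set of even real polynomials $q$ that are strictly positive on $\mathbb R$ and satisfy $d<\deg q\le2K$. We set

$$f_q(\xi)=\frac1{q(\xi_1)+\dots+q(\xi_d)},\qquad C_q=\hat f_q .$$

The condition $\deg q>d$ makes $f_q$ integrable. For $0<R\le\infty$, let

$$\|g\|_R=\sup_{|x|\le R}|g(x)|,\qquad E_K(R)=\inf_{q\in\mathcal Q_K}\|C_q-C\|_R .$$

Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $d$, $\nu$ and $R$.

The first symbol in (2), combined with the coefficients of $q$, gives on $h\mathbb Z^d$ the covariance

$$C_q^{(h)}(x)=\int_{(-\pi/h,\pi/h)^d}\frac{e^{ix\cdot\xi}}{\sum_p q\big(2h^{-1}\sin(h\xi_p/2)\big)}\,d\xi .$$

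We have $q(t)\ge c_q(1+|t|^{d+1})$ with $c_q>0$, and $|2h^{-1}\sin(h\xi_p/2)|\ge2|\xi_p|/\pi$. By dominated convergence, $C_q^{(h)}\to C_q$ uniformly as $h\to0$. From now on we work with this limit.

For instance, take $d=2$, $\alpha=3/2$ and the Taylor polynomial $q(t)=1+\frac32t^2+\frac38t^4-\frac1{16}t^6+\frac3{128}t^8$ used in [12]. Then $q(|\xi|)$ contains the term $\frac34\xi_1^2\xi_2^2$, and $q(\xi_1)+q(\xi_2)$ does not. In general $\partial_1\partial_2(1/f_q)=0$, while $\partial_1\partial_2(1/f)\not\equiv0$ because $\alpha>1$.

We invert the sum with the identity $1/a=\int_0^\infty e^{-sa}ds$, as is usual for Kronecker sums [5]. This gives

$$C_q(x)=\int_0^\infty\prod_{p=1}^d\Phi_s(x_p)\,ds,\qquad\Phi_s(y)=\int_{\mathbb R}\cos(yt)\,e^{-sq(t)}\,dt.\tag{3}$$

Thus an axial covariance is a mixture of products with identical factors. The next section gives an approximate converse.

## 3. Polynomials with narrow wells

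Let $\mu_1,\dots,\mu_J$ be non-zero, even, finitely supported positive measures on $\mathbb R$ with disjoint supports. Write $\mu_j=\sum_{k\in S_j}w_k\delta_{t_k}$, where the sets $S_j$ partition $\{1,\dots,n\}$, and put $P(t)=\prod_k(t-t_k)$.

We shall give $q$ a narrow well at each $t_k$. Then $f_q$ has a peak at every point of the product grid. If wells from different sets $S_j$ have very different depths, the peaks that mix two sets carry almost no mass.

Let $\beta$ be the characteristic function of the probability density on $\mathbb R^d$ proportional to $(d+\sum_pu_p^{2d})^{-1}$. This density has an integrable gradient and, since $d\ge2$, a finite first moment. Hence

$$|\beta(y)|\lesssim|y|^{-1},\qquad|1-\beta(y)|\lesssim|y|.\tag{4}$$

**Lemma 3.1.** *Let $\Lambda\ge2$ be an upper bound for $n$ and for all the numbers $w_k^{\pm1}$, $|t_k-t_l|^{\pm1}$ and $|P'(t_k)/P'(t_l)|$, $k\ne l$. There are $q\in\mathcal Q_{(d+1)n}$ and $b_k\in[\Lambda^{-AJ},\Lambda^{-1}]$, where $A=A(d)$ and $b_k/w_k$ is constant on each $S_j$, such that for all $x\in\mathbb R^d$*

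$$\Big|C_q(x)-\sum_{j=1}^J\sum_{\mathbf k\in S_j^d}\beta(b_{k_1}x_1,\dots,b_{k_d}x_d)\prod_{p=1}^dw_{k_p}e^{ix_pt_{k_p}}\Big|\le\frac1\Lambda.\tag{5}$$

*In particular, $\sum_j\prod_p\hat\mu_j(x_p)$ is a locally uniform limit of covariances $C_q$ with $q\in\mathcal Q_{(d+1)n}$.*

*Proof.* The constants $a,\gamma>0$, which depend on $d$ only, and the parameter $\lambda\ge\Lambda^6$ are fixed below. For $k\in S_j$ put

$$e_k=\Lambda^{aj},\qquad b_k=\frac{\gamma w_ke_k^{1/d}}\lambda,\qquad q_k(t)=\frac{e_k}{\lambda^{d}}\Big(1+\Big(\frac{t-t_k}{b_k}\Big)^{2d}\Big).$$

Let $\ell_k$ be the Lagrange basis polynomials for the nodes $t_k$, and define

$$q=\sum_{k=1}^n\ell_k^{2d+2}q_k .$$

This polynomial is even and positive, and has degree $(2d+2)n-2$.

For $\mathbf k\in\{1,\dots,n\}^d$ let $f_{\mathbf k}(\xi)=1/\sum_pq_{k_p}(\xi_p)$. The integral $\int e^{-sq_k(t)}dt$ is a constant times $b_k(s\lambda^{-d}e_k)^{-1/(2d)}e^{-s\lambda^{-d}e_k}$. Multiplying over $p$ and integrating in $s$, we obtain, for a suitable $\gamma$,

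$$\int f_{\mathbf k}=\Bigg(\frac{(\prod_pe_{k_p})^{1/d}}{\frac1d\sum_pe_{k_p}}\Bigg)^{1/2}\prod_pw_{k_p}.$$

If $\mathbf k\in S_j^d$, the first factor is one, and $\hat f_{\mathbf k}$ is the corresponding term in (5). For all other $\mathbf k$ the first factor is at most $\sqrt d\,\Lambda^{-a/(2d)}$. These other terms have total mass at most $\sqrt d\,\Lambda^{2d-a/(2d)}$, which is below $1/(2\Lambda)$ for large $a$.

It remains to compare $f_q$ with $\sum_{\mathbf k}f_{\mathbf k}$. Let $H$ denote quantities of the form $\Lambda^{O(J)}$ that do not depend on $\lambda$. The ratio of $q_k(t)$ to $\lambda^{-d}+\lambda^d|t-t_k|^{2d}$ lies in $[H^{-1},H]$. If $u=|t-t_k|\le\lambda^{-1/2}$, then $\ell_k(t)=1+O(\Lambda^2u)$, and for $l\neq k$

$$|\ell_l(t)|=\Big|\ell_k(t)\frac{P'(t_k)(t-t_k)}{P'(t_l)(t-t_l)}\Big|\le Hu,\qquad\ell_l(t)^{2d+2}q_l(t)\le Hu^{2d+2}\lambda^d\le Hu^2q_k(t).$$

Hence $|q(t)/q_k(t)-1|\le H\lambda^{-1/2}$. Once $\lambda$ is so large that this bound is below $1/2$, we get $|f_q/f_{\mathbf k}-1|\le H\lambda^{-1/2}$ on the cube

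$$\Omega_{\mathbf k}=\{\xi:\max_p|\xi_p-t_{k_p}|\le\lambda^{-1/2}\}.$$

These cubes are disjoint, and $f_{\mathbf k}$ has mass at most $H\lambda^{-d/2}$ outside $\Omega_{\mathbf k}$. Moreover, $\sum_k\ell_k=1$, so at every $t$ some $|\ell_k(t)|$ is at least $1/n$. This gives $f_q\le n^{2d+2}\sum_{\mathbf k}f_{\mathbf k}$ everywhere. Altogether,

$$\Big\|f_q-\sum_{\mathbf k}f_{\mathbf k}\Big\|_{L^1}\le H\lambda^{-1/2}.$$

The choice $\lambda=\Lambda^{A'J}$ with $A'=A'(d)$ large gives (5) and the bounds on $b_k$. The last assertion follows on letting $\Lambda\to\infty$. ∎

We can now identify the isotropic limits. The passage from mixtures of products to mixtures of Gaussians is familiar from exchangeability, see Kingman 1972 [8].

**Theorem 3.2.** *For a continuous isotropic covariance $\Gamma(x)=g(|x|^2)$ on $\mathbb R^d$, $d\ge2$, the following are equivalent.*

1. *$\Gamma$ is a pointwise limit of axial covariances.*
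2. *$\Gamma$ is a locally uniform limit of axial covariances.*
3. *$\Gamma(x)=\int_{[0,\infty)}e^{-s|x|^2}\rho(ds)$ for a finite positive measure $\rho$.*

*Proof.* Clearly 2 implies 1. By (3), the kernel $(y,z)\mapsto C_q(y,z,0,\dots,0)$ is positive semidefinite. Under 1, so is $(u,v)\mapsto g(u+v)$ on $[0,\infty)$. A bounded continuous function with this property is the Laplace transform of a finite positive measure on $[0,\infty)$, see [1, Section 4.4]. This gives 3.

Assume 3. Approximating $\rho$ weakly, we reduce to a finitely supported $\rho$. Then $\Gamma(x)=\sum_j\prod_p\hat\mu_j(x_p)$, where the $\mu_j$ are multiples of centred, possibly degenerate, normal laws. We approximate these weakly by even, finitely supported measures with disjoint supports. Weak convergence implies locally uniform convergence of the Fourier transforms, so Lemma 3.1 gives 2. ∎

By Schoenberg 1938 [14], condition 3 says that $g(|x|^2)$ is a covariance in every dimension. The Matérn covariance satisfies it by (6) below. The band-limited Matérn covariance does not, because the spectral measure in 3 has unbounded support unless it is concentrated at the origin. Thus no choice of axial coefficients reaches the limit field of [12], although the full Matérn field can be reached.

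## 4. Convergence of axial fields to the Matérn field

We need two standard tools. The first is the quadrature used for tensor approximation of Matérn functions, see Litvinenko et al. 2019 [10]. The second is the random sampling of frequencies, as in Rahimi and Recht 2007 [11].

**Lemma 4.1.** *Let $\varepsilon$ be small and $L=\log(1/\varepsilon)$. There are $J\lesssim L^2$ weights $a_j\gtrsim\varepsilon^4$, and numbers $\sigma_j\in[(4L)^{-1/2},\varepsilon^{-1/(2\nu)}]$ in geometric progression with ratio $e^{1/L}$, such that*

$$\Big\|C-\sum_ja_je^{-\sigma_j^2|x|^2/2}\Big\|_\infty\lesssim\varepsilon,\qquad\sum_ja_j\lesssim1,\qquad\sum_{\sigma_j>N}a_j\lesssim N^{-2\nu}\quad(N\ge1).$$

*Proof.* We write $f$ as a multiple of $\int_0^\infty s^{\alpha-1}e^{-s(1+|\xi|^2)}ds$, take the Fourier transform and substitute $s=e^{-2u}/2$. This gives

$$C(x)=c\int_{\mathbb R}\exp\big(-2\nu u-\tfrac12e^{-2u}-\tfrac12e^{2u}|x|^2\big)\,du.\tag{6}$$

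For $|\operatorname{Im}u|\le\pi/6$, the integrand is bounded in modulus by $\exp(-2\nu\operatorname{Re}u-\frac14e^{-2\operatorname{Re}u})$, uniformly in $x$. By a contour shift and Poisson summation, the trapezoidal rule with step $1/L$ has error $O(e^{-\pi^2L/3})$. We keep the nodes for which $\sigma=e^u$ lies in the stated range. The weights are $cL^{-1}\sigma^{-2\nu}e^{-1/(2\sigma^2)}$. The discarded ones sum to $O(\varepsilon)$, and the others satisfy the stated bounds. ∎

**Lemma 4.2.** *Let $Z_1,\dots,Z_N$ be independent with law $\mathcal N(0,\sigma^2)$, where $N\ge2$, and let $T>0$. With probability $1-O(1/N)$, we have $\max_l|Z_l|\le2\sigma\sqrt{\log N}$ and*

$$\sup_{|y|\le T}\Big|\frac1N\sum_l\cos(yZ_l)-e^{-\sigma^2y^2/2}\Big|\lesssim\sqrt{\frac{\log(N+\sigma T)}N}.$$

*Proof.* The first bound follows from the Gaussian tail estimate. When it holds, the difference has Lipschitz constant $O(\sigma\sqrt{\log N})$ in $y$. It then suffices to apply Hoeffding's inequality at the at most $2\sigma TN+1$ multiples of $1/(\sigma N)$ in $[-T,T]$. ∎

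**Theorem 4.3.** *For $0<R<\infty$ and large $K$,*

$$E_K(R)\lesssim K^{-2\nu-\frac12}(\log K)^{4\nu+\frac32},\qquad E_K(\infty)\lesssim K^{-\frac{2\nu}{4\nu+1}}(\log K)^{6}.$$

*Proof.* In both cases we start from Lemma 4.1, replace $\mathcal N(0,\sigma_j^2)$ by an even discrete measure $\pi_j$, and apply Lemma 3.1 with $\mu_j=a_j^{1/d}\pi_j$.

*Bounded lags.* Let $N$ be a large integer and $\varepsilon=N^{-2\nu-1/2}$. If $\sigma_j\le N$, define $\tau$ by $2\pi/\tau=R+2\sqrt L/\sigma_j$. Let $\pi_j$ give each point $t\in\tau\mathbb Z$ with $|t|\le2\sigma_j\sqrt L+\tau$ a mass equal to $\tau$ times the normal density at $t$. By Poisson summation and the Gaussian tail estimate,

$$\hat\pi_j(y)=e^{-\sigma_j^2y^2/2}+O(\varepsilon),\qquad|y|\le R.$$

This measure has $O(\sigma_j\sqrt L+L)$ atoms. Summing the geometric progression, we get $O(NL^{3/2})$ atoms over all such $j$.

If $\sigma_j>N$, let $\pi_j$ be uniform on points $\pm Z_1,\dots,\pm Z_N$ that satisfy Lemma 4.2 with $T=R$. The error is then $O(\sqrt{L/N})$, and these terms have total weight $O(N^{-2\nu})$.

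Arbitrarily small symmetric displacements, after splitting atoms at the origin, make the supports disjoint. There are $O(NL^2)$ atoms in all. Lemma 3.1 gives $E_K(R)\lesssim N^{-2\nu-1/2}\sqrt L$ for some $K\lesssim NL^2$. Since $E_K(R)$ is non-increasing in $K$, the first bound follows.

*The whole space.* The Fourier transform of a discrete measure does not decay, so we must now keep the widths $b_k$ from becoming too small. Let $\varepsilon$ be small, and put

$$N=\lceil\varepsilon^{-2}L^7\rceil,\quad T=e^{L^7},\quad\Xi=L\varepsilon^{-1/(2\nu)},\quad M=2\lceil\Xi N\rceil,\quad n_0=\lceil2L^3\rceil+1 .$$

For each $j$, independently, let $\pi_j$ be uniform on a symmetrised sample of size $N$ from $\mathcal N(0,\sigma_j^2)$. The points $\Xi\cos(\pi l/M)$, $0\le l\le M$, divide $[-\Xi,\Xi]$ into $M$ cells of length at most $\pi/N$. With probability tending to one, the following hold.

- All atoms lie in $[-\Xi,\Xi]$, and $\hat\pi_j(y)=e^{-\sigma_j^2y^2/2}+O(\varepsilon)$ for $|y|\le T$ and all $j$. This is Lemma 4.2.
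- The atoms have mutual distances at least $N^{-3}$. The densities are $O(\sqrt L)$, so this fails with probability $O(J^2\sqrt L/N)$.
- Each cell contains fewer than $n_0$ atoms. The expected number of sample points in a cell is $O(L^{5/2})$, so by Chernoff's bound their number exceeds $L^3$ with probability at most $e^{-L^3}$.

Fix such a sample. We add points symmetrically until each cell contains exactly $n_0$. The cells have length $\gtrsim\Xi/M^2$, so we can keep all mutual distances above a fixed power of $\varepsilon$. Let $\mu_{J+1}$ give each added point the mass $\varepsilon/(n_0M)$.

The added points make the numbers $|P'(t_k)|$ comparable. To see this, put $y_k=t_k/\Xi$. Let $\eta\le M^{-2}$ be a lower bound for the mutual distances of the $y_k$, with $\log(1/\eta)\lesssim L$. The function

$$\theta\mapsto\log\max(|y_k-\cos\theta|,\eta)$$

has total variation $O(L)$ on $[0,\pi]$. Its mean is $-\log2+O(\sqrt\eta)$, since the mean without truncation is $-\log2$ and $\{\theta:|y_k-\cos\theta|<s\}$ has measure $O(\sqrt s)$. Summing it over the nodes gives $n_0$ Riemann sums of $M$ terms each. Therefore

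$$\sum_{l\ne k}\log|y_k-y_l|=-n_0M\log2+O(n_0L).$$

Lemma 3.1 thus applies with $\log\Lambda$ of order $L^4$. The widths have a common value $b^{(j)}$ on each $S_j$, and $e^{-O(L^6)}\le b^{(j)}\le1/\Lambda$. Since $\mu_{J+1}$ has mass at most $\varepsilon$, formula (5) becomes

$$C_q(x)=\sum_{j\le J}a_j\,\beta(b^{(j)}x)\prod_p\hat\pi_j(x_p)+O(\varepsilon).$$

For $|x|>T$, both $C_q(x)$ and $C(x)$ are $O(\varepsilon)$, by (4) and Lemma 4.1. For $|x|\le T$ we may replace the product by $e^{-\sigma_j^2|x|^2/2}$. We may then replace $\beta$ by one, because

$$|1-\beta(b^{(j)}x)|\,e^{-\sigma_j^2|x|^2/2}\lesssim b^{(j)}/\sigma_j\lesssim\varepsilon .$$

Hence $\|C_q-C\|_\infty\lesssim\varepsilon$ with $K=(d+1)n_0M\lesssim\varepsilon^{-2-1/(2\nu)}L^{11}$. This gives the second bound. ∎

## 5. Optimality of the convergence rates

Throughout this section, $q\in\mathcal Q_K$ and $\|C_q-C\|_R\le\varepsilon\le1$. Let $m$ and $m_*$ be the one-dimensional marginals of $f_q$ and $f$, so that $m_*(t)=c_*(1+t^2)^{-\nu-1/2}$. We write $m(F)=\int_Fm$, and $|F|$ for Lebesgue measure. Restricting the covariances to an axis, we see that

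$$\Big|\int\hat\omega\,(m-m_*)\Big|\le\varepsilon\|\omega\|\tag{7}$$

for every complex measure $\omega$ on $[-R,R]$ with total variation $\|\omega\|$. As in (3),

$$m(t)=G(q(t)),\qquad G(a)=\int_0^\infty e^{-sa}\Phi_s(0)^{d-1}ds\le(da)^{-1/d}C_q(0)^{1-1/d}\lesssim a^{-1/d},\tag{8}$$

where we used Hölder's inequality. The function $G$ is continuous and strictly decreasing. By (8), for each $c_0>0$ there is a $D>0$, independent of $q$, such that

$$q(t)>(2r)^D\ \Longrightarrow\ m(t)\le c_0\,m_*(r)\qquad(r\ge1).\tag{9}$$

To measure the growth of $q$, write $q(t)=c\prod_k(t^2-\zeta_k^2)$ and put $M(r)=c\prod_k(r^2+|\zeta_k|^2)$. Then $|q(z)|\le M(|z|)$. Since $C_q(0)\ge2^d/(dM(1))$, we have $M(1)\gtrsim1$. We can therefore fix a constant $A_0\ge0$ such that $V=\log M+A_0$ satisfies $V(1)\ge1$. Set

$$N(r)=rV'(r)=\sum_k\frac{2r^2}{r^2+|\zeta_k|^2}\le2K,\qquad I(r)=\int_0^r\log^+q(t)\,dt,\qquad W(r)=\int_r^\infty\frac{I(t)}{t^3}\,dt<\infty .$$

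**Lemma 5.1.** *Let $r\ge1$.*

*(a) We have $N(r)\le V(5r)\lesssim1+rW(r)$.*

*(b) If $b\ge0$ and $\log q\le b$ on a subset of $[0,r]$ of measure at least $r/2$, then $W(r)\lesssim(b+K)/r$.*

*(c) Let $a\ge0$ and $0<b\le1$. If $|q(t_0)-a|\ge b$ for some $t_0\in[0,r]$, then $\{t\in[0,r]:q(t)>a\}$ has $O(V(5r)+\log(1/b))$ components.*

*Proof.* (a) Since $N$ increases, $V(5r)-V(r)\ge N(r)$. The Poisson integral of $\log|t-\zeta|$ at the point $ir$ equals $\frac12\log((\operatorname{Re}\zeta)^2+(r+|\operatorname{Im}\zeta|)^2)$, which is at least $\frac12\log(r^2+|\zeta|^2)$. Hence

$$\log M(r)\le\frac2\pi\int_0^\infty\frac{r\log^+q(t)}{r^2+t^2}\,dt=\frac4\pi\int_0^\infty\frac{rt\,I(t)}{(r^2+t^2)^2}\,dt\le\frac8\pi\,rW(r),$$

where we used $I(r)\le2r^2W(r)$. Apply this at $5r$ and note that $W$ is non-increasing.

(b) The function $t\mapsto\log\big((r^2+|\zeta|^2)/|t^2-\zeta^2|\big)$ is non-negative on $[0,r]$, and its mean there is bounded uniformly in $r$ and $\zeta$. Averaging over the given subset yields $V(r)\le b+O(K)$. For $t\ge r$ we have $I(t)\le tV(t)\le t(V(r)+2K\log(t/r))$, and the claim follows.

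(c) The set is empty if $a\ge M(r)$. Otherwise $|q-a|\le2M(5r)$ on the disc $|z-t_0|\le4r$. By Jensen's formula, $q-a$ has at most $\log(2M(5r)/b)/\log4$ zeros within distance $r$ of $t_0$. ∎

### 5.1. Bounded lags

Let $R<\infty$. We first show that $q$ cannot be large on many long intervals.

**Lemma 5.2.** *There are constants $D$ and $r_1\ge2$ such that, for small $\varepsilon$ and $r\ge r_1$, the set $B(r)=\{t\in[0,r]:q(t)>(2r)^D\}$ satisfies*

$$|B(r)|\lesssim\min(K,V(5r))+\varepsilon^2r^{4\nu+2}.$$

*Proof.* Let $\phi\ne0$ be a real even Schwartz function with spectrum in $[-R/2,R/2]$, and put $\chi(t)=(1-t^2/T^2)\phi(t)^2$. Taking $T$ large and normalising $\phi$, we arrange that $\int\chi=2$. The spectrum of $\chi$ lies in $[-R,R]$, so $\chi*(m-m_*)$ is $O(\varepsilon)$ in both $L^2$ and $L^\infty$.

By dominated convergence, $(\chi*m_*)(s)/m_*(s)\to2$ as $s\to\infty$. Also, $\chi\le0$ outside $[-T,T]$. Hence there is a $T_1\ge T$ with

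$$\chi*(m_*-m)(s)\ge m_*(s)-\|\chi\|_{L^1}\max_{|t-s|\le T}m(t),\qquad s\ge T_1.\tag{10}$$

Choose $D$ from (9) with $c_0=1/(2\|\chi\|_{L^1})$. If $s\ge T_1$ and $[s-T,s+T]\subset B(r)$, the right side of (10) is at least $m_*(r)/2$. By the $L^2$ bound, such $s$ form a set of measure $O(\varepsilon^2r^{4\nu+2})$. The rest of $B(r)$ has measure at most $T_1+2Tn$, where $n\le K+1$ is the number of components of $B(r)$.

Finally, (10) at $s=T_1$ and the $L^\infty$ bound give a point $t_0\in[0,2T_1]$ with $m(t_0)\gtrsim1$. Then $q(t_0)\lesssim1$ by (8), and Lemma 5.1(c) gives $n\lesssim V(5r)$ for large $r$. ∎

**Theorem 5.3.** *For $0<R<\infty$ and large $K$, we have $E_K(R)\gtrsim(K\log K)^{-2\nu-1/2}$.*

*Proof.* Otherwise there are $q\in\mathcal Q_K$, along a sequence $K\to\infty$, with $\varepsilon^2(K\log K)^{4\nu+1}\to0$. Choose $\Xi\le K^2$ so that

$$K\log K/\Xi\to0,\qquad\varepsilon^2\Xi^{4\nu+1}\to0 .$$

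Lemma 5.2 gives $|B(\Xi)|=o(\Xi)$, and Lemma 5.1(b) then gives $W(\Xi)\lesssim K/\Xi$.

We propagate this bound to smaller radii. Put $Z(r)=K/\Xi+\log(2r)/r$, which decreases for $r\ge2$. Let $A\ge1$ and $r_1\le r_0\le r\le\Xi$, and suppose that $W\le AZ$ on $[r,\Xi]$. Then $V(5t)\lesssim AtZ(t)$ on this interval, by Lemma 5.1(a). Since $I(t)\le Dt\log(2t)+|B(t)|V(t)$, Lemma 5.2 yields

$$W(r)=W(\Xi)+\int_r^\Xi\frac{I(t)}{t^3}\,dt\le A_1Z(r)\Big(1+A^2\int_{r_0}^\Xi\big(Z(t)+\varepsilon^2t^{4\nu+1}\big)\frac{dt}t\Big).$$

Here $A_1\ge1$ is independent of $A$ and $r_0$, and is so large that $W(\Xi)\le A_1Z(\Xi)$. The last integral is $O(r_0^{-1}\log r_0)+o(1)$. Take $A=3A_1$, and fix $r_0$ so that the bracket is at most $2$ for large $K$. Then $W(r)\le\frac23AZ(r)$. By continuity, $W\le AZ$ on all of $[r_0,\Xi]$, and so

$$\log|q(z)|\le V(r)\lesssim\log(2r)+rK/\Xi,\qquad|z|\le r,\quad r_0\le r\le\Xi .$$

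By the theorems of Montel and Liouville, a subsequence of the $q$ converges locally uniformly to a polynomial $q_\infty$.

Since $C_q\to C$ uniformly near the origin, the measures $f_q\,d\xi$ are bounded and tight. A further subsequence converges weakly to a measure $\mu$ with $\hat\mu=C$ on $|x|\le R$. Put $Q(\xi)=\sum_pq_\infty(\xi_p)$. Passing to the limit in $f_q\sum_pq(\xi_p)=1$ shows that $Q\mu$ is Lebesgue measure. Therefore

$$Q(-i\partial)\,C=(2\pi)^d\delta_0\qquad\text{on }|x|<R .$$

The function $C$ is real analytic on the connected set $\mathbb R^d\setminus\{0\}$, so this equation holds on all of $\mathbb R^d$. It follows that $Q=1/f$. This is impossible, since $\partial_1\partial_2Q=0$. ∎

### 5.2. The whole space

Let $R=\infty$. We show that $q$ must oscillate at least of the order of $\varepsilon^{-2}$ times on $[0,1]$. We then show that it cannot do so unless its degree is larger by a factor of about $\varepsilon^{-1/(2\nu)}$.

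**Lemma 5.4.** *For small $\varepsilon$, we have $\int_0^1(m_*-m)^+\gtrsim1$ and $V(5)\gtrsim\varepsilon^{-2}$.*

*Proof.* Suppose that the integral tends to zero along a sequence with $\varepsilon\to0$. Then $f_q\to f$ weakly, so $\int_0^1(m-m_*)\to0$, and hence $m\to m_*$ in $L^1[0,1]$. Let $s_1=1/3$, $s_2=2/3$ and $0<\eta<1/9$. Put

$$J_l^-=[s_l-\eta,s_l],\qquad J_l^+=[s_l+\eta,s_l+2\eta],$$

and let $E$ be the subset of $[0,1]$ on which $2|m-m_*|<\min_l\big(m_*(s_l)-m_*(s_l+\eta)\big)$. Both the length and the $m$-mass of $[0,1]\setminus E$ tend to zero. So does the $f_q$-mass of $[0,1]^d\setminus E^d$, since all marginals of $f_q$ equal $m$. As $G$ decreases,

$$b_l:=\sup_{E\cap J_l^-}q\le\inf_{E\cap J_l^+}q .$$

Comparing the integrals of $f_q$ and $f$ over $(J_l^-)^d$, and then over $(J_1^+)^{d-1}\times J_2^+$, we obtain

$$\liminf\,d\,b_l\ge\big(1+d(s_l-\eta)^2\big)^\alpha,$$

$$\limsup\big((d-1)b_1+b_2\big)\le\big(1+(d-1)(s_1+2\eta)^2+(s_2+2\eta)^2\big)^\alpha .$$

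Combining these and letting $\eta\to0$ gives

$$\frac{d-1}d(1+ds_1^2)^\alpha+\frac1d(1+ds_2^2)^\alpha\le\big(1+(d-1)s_1^2+s_2^2\big)^\alpha .$$

This contradicts the strict convexity of $u^\alpha$, and proves the first claim.

Since $0\le(m_*-m)^+\le c_*$, there is now a constant $c_1>0$ such that $m\le m_*-3c_1$ on a subset of $[0,1]$ of measure $\gtrsim1$. Divide $[0,1]$ into boundedly many open intervals, on each of which $m_*$ varies by at most $c_1$. For one of them, say $J$, the open set

$$\Omega=\{t\in J:m(t)<\inf\nolimits_Jm_*-c_1\}$$

has measure $\gtrsim1$. By (8), $\Omega=\{t\in J:q(t)>a\}$ for some $a\ge0$. Let $n$ be the number of its components, and put

$$\psi(t)=\min\big(1,\ 4n\operatorname{dist}(t,\mathbb R\setminus\Omega)/|\Omega|\big).$$

Then $\int\psi\,(m_*-m)\ge c_1|\Omega|/2$. On the other hand, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|\hat\psi\|_{L^1}\lesssim\big(\|\psi\|_{L^2}\|\psi'\|_{L^2}\big)^{1/2}\lesssim\sqrt n .$$

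Thus (7) yields $n\gtrsim\varepsilon^{-2}$.

Finally, compare the integrals of $f_q$ and $f$ over $[0,1/3]^d$ and over $[2/3,1]^d$. By weak convergence, for small $\varepsilon$ the polynomial $q$ takes on $[0,1]$ a value at most $(1+d/9)^\alpha/d$ and a value at least $(1+4d/9)^\alpha/d$. One of these is at distance $\gtrsim1$ from $a$. Lemma 5.1(c) gives $n\lesssim V(5)$. ∎

The norm $\|f_q-f\|_{L^1}$ dominates both $\|C_q-C\|_\infty$ and the integral in Lemma 5.4. Hence it is bounded away from zero over all $q$, as stated in the introduction.

For the rest of the section, we put

$$L=\log K,\qquad\varepsilon=K^{-\frac{2\nu}{4\nu+1}}L^{-14},\qquad\Xi=(\varepsilon L^{4\nu+14})^{-\frac1{2\nu}},\qquad\theta=L^{-2},\tag{11}$$

and take $D$ from (9) with $c_0=1/4$. For large $K$ we have $1\le\Xi\le K$. The next lemma uses the fact that very narrow wells would make the covariance recur at large lags. Its proof combines Dirichlet's approximation theorem with a covering argument of the kind used in Cartan's lemma.

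**Lemma 5.5.** *Let $K$ be large and $\|C_q-C\|_\infty\le\varepsilon$. For $1\le r\le\Xi$, the inequality*

$$\log q(t)\le D\log(2r)+2\theta N(r)\tag{12}$$

*holds on $[0,r]$ outside a set of measure at most $2\theta r$.*

*Proof.* We start with two consequences of (7). A triangular bump of height one is the Fourier transform of a measure of total variation one. Hence, for an interval $J$ with concentric double $2J$,

$$\tfrac12|J|\min_Jm_*-\varepsilon\le m(J)\le2|J|\max_{2J}m_*+2\varepsilon.\tag{13}$$

Secondly,

$$\text{any }k\text{ intervals of length at most }\varepsilon^{2k+1}\text{ have a union of }m\text{-mass }O(\varepsilon).\tag{14}$$

Indeed, by Dirichlet's theorem there is an integer $x$ with $1\le x\le\lceil1/\varepsilon\rceil^k\le\varepsilon^{-2k}$ such that $\operatorname{dist}(xt,\mathbb Z)\le\varepsilon$ at all $k$ midpoints. The function

$$\psi(t)=\big(1-\operatorname{dist}(xt,\mathbb Z)/(4\varepsilon)\big)^+$$

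is at least $1/2$ on the intervals. Its Fourier coefficients are non-negative and sum to one. It has mean $4\varepsilon$ and period at most one, so $\int\psi\,m_*\lesssim\varepsilon$. Now (7) gives (14).

Put $N=N(r)$, $y=rL^{-4\nu-10}$ and $\eta=L^{-5}$. Let $n(t,s)$ count the zeros of $q$ within distance $s$ of $t$. At most $5N$ zeros lie in $|z|\le2r$. Therefore, for $s\le y$ and $b>0$, the set $\{t\in[\theta r,r]:n(t,s)>b\}$ is covered by at most $5N/b$ intervals of length $4s$. As their centres we take a maximal subset with mutual distances greater than $2s$.

Let $s_j=\varepsilon^{2^{j+1}+1}$ for $0\le j\le j_1=\lceil\log_2(2K)\rceil$. Let $F$ be the set of $t\in[\theta r,r]$ such that

$$n(t,y)>\eta N\qquad\text{or}\qquad n(t,s_j)>\eta N2^{-j}\ \text{ for some }j\le j_1 .$$

The first condition defines a set covered by $O(1/\eta)$ intervals of length $4y$, to which we apply (13). For each $j$, the second defines a set covered by $O(2^j/\eta)$ intervals of length $s_j$, to which we apply (14) in groups of $2^j$. Since $\varepsilon\le L^{-4\nu-14}r^{-2\nu}$, we obtain

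$$m(F)\lesssim\eta^{-1}\big(y\,m_*(\theta r/2)+L\varepsilon\big)\lesssim L^{-3}r^{-2\nu}.\tag{15}$$

Next we regularise $\log q$. Summing over all zeros $\zeta$ of $q$, set

$$U(t)=\log c+\sum_\zeta\log\max(|t-\zeta|,y)=\log q(t)+\int_0^yn(t,s)\frac{ds}s .$$

If $t\in[\theta r,r]\setminus F$, then $n(t,s_{j_1})=0$, because $\eta N2^{-j_1}<1$. For such $t$,

$$U(t)-\log q(t)\le\eta N\log\frac y{s_0}+\sum_{j<j_1}\eta N2^{-j}\log\frac{s_j}{s_{j+1}}\lesssim\eta L^2N,$$

which is at most $\theta N$ for large $K$. Furthermore, $U$ has Lipschitz constant at most $7N/y$ on $[0,r]$. The zeros in $|z|\le2r$ contribute at most $5N/y$ to it, and the remaining pairs contribute at most $\sum|2t/(t^2-\zeta_k^2)|\le2N/r$.

Divide $[\theta r,r]$ into intervals of length between $\theta y/14$ and $\theta y/7$. Suppose that (12) fails somewhere in such an interval $J$. Then $U>D\log(2r)+\theta N$ on all of $J$, so $q>(2r)^D$ on $J\setminus F$. By (9), $m(J\setminus F)\le|J|m_*(r)/4$. Since $|J|m_*(r)\gtrsim L^2\varepsilon$, the lower bound in (13) gives

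$$m(J\cap F)\ge|J|\,m_*(r)/8 .$$

By (15), these intervals have total length $O(L^{-3}r)$, which is at most $\theta r$ for large $K$. Adding $[0,\theta r]$ completes the proof. ∎

**Theorem 5.6.** *For large $K$, we have $E_K(\infty)\ge K^{-\frac{2\nu}{4\nu+1}}(\log K)^{-14}$.*

*Proof.* Suppose that $\|C_q-C\|_\infty\le\varepsilon$, with $\varepsilon$ as in (11). Lemma 5.5 at $r=\Xi$ and Lemma 5.1(b) give $W(\Xi)\lesssim K/\Xi$. For $1\le r\le\Xi$, Lemmas 5.5 and 5.1(a) give

$$I(r)\le Dr\log(2r)+4\theta rV(5r)\lesssim r\log(2r)+\theta r^2W(1).$$

Dividing by $r^3$ and integrating over $[1,\Xi]$, we get

$$W(1)\lesssim1+K/\Xi+\theta L\,W(1).$$

As $\theta L\to0$, the last term can be absorbed into the left side. By Lemmas 5.4 and 5.1(a),

$$\varepsilon^{-2}\lesssim V(5)\lesssim1+W(1)\lesssim1+K/\Xi .$$

But (11) gives $\varepsilon^2K/\Xi=L^{-26}$, so this is false for large $K$. ∎

## 6. Conclusion

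We have shown that Markov fields with neighbours only along the coordinate axes approximate exactly those isotropic covariances that are valid in all dimensions. For the Matérn covariance, the optimal exponent is $2\nu+1/2$ on bounded lags and $2\nu/(4\nu+1)$ on the whole space. The first grows without bound with the smoothness, while the second stays below $1/2$.

We have not determined the logarithmic factors. The lower bounds concern the limit $h\to0$ and the use of the same operator on every axis. The polynomials of Section 3 vary over many orders of magnitude, so they establish what the model class can attain and are not proposed as a numerical method. It remains open which rates are possible when the condition number of the precision matrix is restricted.
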